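\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\indpt}{\perp\!\!\!\perp}
\allowdisplaybreaks

\title{How Many Exchangeable Pairs Does\\ Conditional Independence Testing Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X tests of $\bm X\indpt\bm Y\mid\bm Z$ draw synthetic copies of $\bm X$ given $\bm Z$. This article studies how the minimax detection boundary depends on the sample size $n$ and the total number $M$ of draws. The draws may be placed adaptively, and neither the null hypothesis nor the covariate distribution is restricted. For every equicontinuous family of response models, one draw per observation is shown to be as good as full knowledge of the conditional distribution, up to a factor $\sqrt2$ in separation. For responses that are $s$-smooth in the $d=d_X+d_Z$ covariates, with $d_X\le4s$, the boundary is then determined for every budget. Up to logarithmic factors it equals
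\[
m^{-1/2}\ \vee\ (nm)^{-s/(4s+d)}\ \vee\ (n^2m)^{-s/(4s+2d)},\qquad m=\min(M,n),
\]
and it is attained by sign-flip tests that are valid in finite samples. The condition $d_X\le4s$ is exact. When it fails, a fourth rate, $(nm^2)^{-s/(4s+d+d_X)}$, is shown to be optimal on an explicit range of budgets, and one intermediate range is left open.
\end{abstract}

\section{Introduction}

Given $n$ independent observations on $(\bm X,\bm Y,\bm Z)$, consider testing
\[
H_0:\bm X\indpt\bm Y\mid\bm Z\qquad\text{against}\qquad H_1:\bm X\not\indpt\bm Y\mid\bm Z .
\]
When $\bm Z$ is continuous, a test that uses only the data and is valid on all of $H_0$ has no power \citep{shah}. The model-X framework of \citet{candes} removes this obstacle by supplying the distribution of $\bm X$ given $\bm Z$. Their conditional randomization test redraws every $\bm X_i$ many times. Its cost has led to several faster procedures \citep{liu,tansey,watson}.

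\citet{banerjee} draws a single copy $\bm X_i'$ for each observation. Under $H_0$ the pair $(\bm X_i,\bm X_i')$ is exchangeable, so a kernel statistic can be calibrated by swaps within pairs. That article argues that this saving costs nothing in minimax terms. Its argument, however, measures separation by the same fixed-bandwidth kernel discrepancy that the test estimates. Two questions remain. Is one pair per observation enough under a standard measure of dependence, when the competitor may use the conditional distribution in any way? And what is possible with fewer draws? The second question covers the whole range between the impossibility theorem and the model-X framework. It matters whenever a draw is a run of an expensive simulator or a repeated experiment.

Existing theory treats the two ends of this range. The power of model-X tests with a known conditional distribution was studied by \citet{katsevich} and \citet{wang}. Without a sampler, \citet{neykov} and \citet{lundborg} obtained minimax rates after restricting the null hypothesis and the covariate distribution. The rate found in the latter work is $n^{-2s/(4s+d)}$, as in goodness-of-fit testing for regression \citep{ingster}.

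The closest results with two resources come from distribution testing. They concern closeness testing with unequal samples \citep{bv,dk} and likelihood-free hypothesis testing \citep{gerber}. The first three rates below have the shape of the trade-off of \citet{gerber} on an alphabet of size $\epsilon^{-d/s}$, where $\epsilon$ is the separation. In those problems the samples are independent and are not chosen by the test. Here each draw is attached to a value of $\bm Z$ that the test selects after seeing the data and all earlier draws. This difference turns out to change the answer when $\bm X$ is high dimensional.

\subsection{Article Contributions}

\begin{itemize}
\item Section~\ref{sec:method} formulates testing with a budget of draws. It gives two tests based on exchangeable pairs, with power guarantees that hold for every covariate distribution.
\item Section~\ref{sec:one} shows that $k$ draws per observation match full knowledge of the conditional distribution up to a factor $\sqrt{1+1/k}$. This holds at every sample size and for every equicontinuous family of response models.
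\item Section~\ref{sec:rate} contains the main result, the minimax rate over H\"older alternatives for every budget when $d_X\le4s$. The lower bound covers all adaptive tests.
\item Section~\ref{sec:high} shows that the same formula fails whenever $d_X>4s$, and identifies a further optimal rate.
\end{itemize}
All proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{The Model-X Framework with a Budget}

Let $\bm X\in\mathcal X=[0,1]^{d_X}$ and $\bm Z\in\mathcal Z=[0,1]^{d_Z}$, where $d_X,d_Z\ge1$. Put $\bm W=(\bm X,\bm Z)$ and $d=d_X+d_Z$. The response $\bm Y$ lies in a standard Borel space. An \emph{instance} $\mathrm P$ consists of the distribution of $\bm Z$, a Markov kernel $Q$ for $\bm X$ given $\bm Z$, and a Markov kernel $K$ for $\bm Y$ given $\bm W$. The kernel $K$ is called the response model.

\begin{definition}
A \emph{call} at $\bm z\in\mathcal Z$ returns a fresh draw from $Q(\cdot\mid\bm z)$. A test with \emph{budget} $M$ observes $n$ independent copies of $(\bm X,\bm Y,\bm Z)$ and makes at most $M$ calls. Their locations may depend on the data, on earlier draws and on external randomization. The value $M=\infty$ denotes a test that is given $Q$ itself. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every instance satisfying $H_0$.
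\end{definition}

\subsection{The Measure of Dependence}

Fix a measurable, nonconstant map $\phi$ from the response space into the unit ball of a separable real Hilbert space $\mathbb H$. Define
\[
f(\bm w)=\int\phi(\bm y)\,K(\mathrm d\bm y\mid\bm w),\qquad
\rho^2(\mathrm P)=\E\big\|f(\bm W)-\E[f(\bm W)\mid\bm Z]\big\|^2\le1 .
\]
For $Y\in[-1,1]$ and $\phi(y)=y$, this is the reduction in mean squared prediction error due to $\bm X$ \citep{floodgate,lundborg}. If $\phi$ is the feature map of a characteristic kernel, it is the numerator of the kernel partial correlation of \citet{huang}, and it vanishes exactly under $H_0$.

Let $\bm X'$ be the result of a call at $\bm Z$, and put $\bm W'=(\bm X',\bm Z)$. For $\mathbb H$-valued functions write $g^\circ=g-\E[g\mid\bm Z]$ and
\[
\cE(g_1,g_2)=\E\langle g_1^\circ(\bm W),g_2(\bm W)\rangle
=\tfrac12\E\big\langle g_1(\bm W)-g_1(\bm W'),\,g_2(\bm W)-g_2(\bm W')\big\rangle .
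\]
Then $\rho^2=\cE(f,f)$ and $\cE(g,g)\le\|g\|_2^2:=\E\|g(\bm W)\|^2$. Also $\cE(f,g)=\E\langle\phi(\bm Y),g(\bm W)-g(\bm W')\rangle$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a family $\cK$ of response models, set
\[
R_{n,M}(\epsilon)=\inf_{\psi}\ \sup_{\mathrm P:\ K\in\cK,\ \rho(\mathrm P)\ge\epsilon}\P\{\psi\text{ accepts}\},\qquad
\epsilon_{n,M}(\cK)=\inf\{\epsilon>0:R_{n,M}(\epsilon)\le\beta\}.
\]
Here $\psi$ ranges over level $\alpha$ tests with budget $M$, and an empty supremum is zero. The supremum runs over all covariate distributions.

\subsection{Tests of Conditional Dependence}\label{sec:tests}

Let $\Psi:[0,1]^d\to\R^p$ satisfy $\|\Psi\|\le1$. For $\bm b\in\mathbb H^p$, write $\bm b^\top\Psi=\sum_{j\le p}b_j\Psi^{(j)}$.

\paragraph{Resampling algorithm}
\begin{enumerate}
\item[A.] From $k$ training observations $(\tilde{\bm W}_i,\tilde{\bm Y}_i)$, and without any call, compute
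\[
\bm S=\bm I+\sum_{i\le k}\Psi(\tilde{\bm W}_i)\Psi(\tilde{\bm W}_i)^\top,\qquad
\hat f(\bm w)=\sum_{i\le k}\Psi(\bm w)^\top\bm S^{-1}\Psi(\tilde{\bm W}_i)\,\phi(\tilde{\bm Y}_i).
\]
\item[B.] Make one call for each of $m$ further observations. With $\bm\delta_i=\Psi(\bm W_i)-\Psi(\bm W_i')$, put
\[
t_i=\langle\phi(\bm Y_i),\hat f(\bm W_i)-\hat f(\bm W_i')\rangle,\qquad
t_{ij}=\langle\phi(\bm Y_i),\phi(\bm Y_j)\rangle\,\bm\delta_i^\top\bm S^{-1}\bm\delta_j .
\]
\item[C.] For $\sigma\in\{\pm1\}^m$, the \emph{linear test} uses $T(\sigma)=\sum_i\sigma_it_i$ and the \emph{quadratic test} uses $T(\sigma)=\sum_{i\ne j}\sigma_i\sigma_jt_{ij}$. Put $T=T(1,\dots,1)$. Reject if the fraction of vectors $\sigma$ with $T(\sigma)\ge T$ is at most $\alpha$.
\end{enumerate}

Step C is the calibration of \citet{banerjee}. The linear test is a holdout test in the spirit of \citet{tansey} and \citet{watson}. The quadratic statistic is regularized by a covariance matrix, as in \citet{harchaoui} and \citet{hagrass}. The ridge penalty used here is so small that $\bm S$ need not concentrate. It plays the role of the flattening step of \citet{dk}.

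\begin{proposition}\label{p:level}
Both tests have level $\alpha$.
\end{proposition}

\begin{proposition}\label{p:lin}
Let $m\le k$. The linear test has power at least $1-\beta$ if some $g=\bm b^\top\Psi$ satisfies
\[
\rho^2\ge C_{\alpha,\beta}\Big\{\|f-g\|_2^2+\frac{\|\bm b\|^2}{k}+\frac1m+\sqrt{\frac{p}{km}}\Big\}.
\]
\end{proposition}

\begin{proposition}\label{p:quad}
Let $m\ge2$. The quadratic test has power at least $1-\beta$ if some $g=\bm b^\top\Psi$ with $\bm b\ne0$ satisfies
\[
m\,\cE(f,g)^2\ge C_\beta\,\alpha^{-1/2}\big(\|\bm b\|^2+k\|g\|_2^2\big)\frac{\sqrt{k\wedge p}}{k}.
\]
\end{proposition}

\section{Theoretical Analysis}

\subsection{One pair against full knowledge}\label{sec:one}

Let $\omega(t)$ be the supremum of $d_{\mathrm{TV}}\{K(\cdot\mid\bm x,\bm z),K(\cdot\mid\bm x,\tilde{\bm z})\}$ over $K\in\cK$, over $\bm x$, and over $\bm z,\tilde{\bm z}$ that differ only in the first coordinate, by at most $t$. Call $\cK$ \emph{equicontinuous} if $\omega(t)\to0$ as $t\to0$. Examples are logistic models with bounded coefficients, uniformly Lipschitz regressions with standard Gaussian noise, and all families that ignore the first coordinate of $\bm z$.

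\begin{theorem}\label{t:one}
If $\cK$ is equicontinuous, then for all integers $n,k\ge1$,
\[
\epsilon_{n,\infty}(\cK)\le\epsilon_{n,kn}(\cK)\le\sqrt{1+1/k}\ \epsilon_{n,\infty}(\cK).
\]
\end{theorem}

The reason is that the conditional distribution of $\bm X$ becomes known once the shuffled list of $\bm X$ and its copies is added to $\bm Z$. Conditioning on unordered values is a familiar source of validity \citep{candes,berrett}. Here it is used to transfer power as well. The theorem compares worst cases over covariate distributions, so it does not rule out a larger gain from knowing a particular $Q$.

\subsection{Minimax rate for every budget}\label{sec:rate}

Fix $s,L>0$ and let $\ell=\lceil s\rceil-1$. Let $\cK_s$ consist of the response models for which the partial derivatives of $f$ of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-H\"older with constant $L$. From now on $\epsilon_{n,M}=\epsilon_{n,M}(\cK_s)$. The positive constants $c,C$, and the meaning of ``large $n$'', depend only on $s,L,d_X,d_Z,\phi,\alpha,\beta$. With $m=M\wedge n$, put
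\[
r_1=m^{-1/2},\qquad r_2=(nm)^{-s/(4s+d)},\qquad r_3=(n^2m)^{-s/(4s+2d)},\qquad r=r_1\vee r_2\vee r_3 .
\]

\begin{theorem}\label{t:lower}
For large $n$ and every $1\le M\le\infty$,
\[
\epsilon_{n,M}\ge c\,\big\{r_1\vee r(\log n)^{-1/2}\big\}.
\]
\end{theorem}

\begin{theorem}\label{t:upper}
Let $n$ be large and $1\le M\le\infty$.
\begin{itemize}
\item[(a)] If $m\le n^{4s/d}$, then $\epsilon_{n,M}\le Cr$.
\item[(b)] If $d_X\le4s$ or $m=n$, then $\epsilon_{n,M}\le Cr(\log n)^{3/2}$.
\end{itemize}
\end{theorem}

The condition $d_X\le4s$ covers the usual task of testing one variable, for all $s\ge1/4$ and all $d_Z$. Under this condition the two theorems give the following rates, up to logarithmic factors. The third row is absent when $d\le4s$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Budget & Rate & Attained by\\
\hline
$m\le n^{2s/(2s+d)}$ & $m^{-1/2}$ & the linear test\\
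$n^{2s/(2s+d)}<m\le n^{4s/d}$ & $(nm)^{-s/(4s+d)}$ & the linear test, with $\hat f$ undersmoothed\\
$n^{4s/d}<m\le n$ & $(n^2m)^{-s/(4s+2d)}$ & quadratic tests, with calls clustered in $\bm z$\\
\hline
\end{tabular}
\end{center}
Thus every budget $n^\gamma$ with $\gamma<1$ loses a power of $n$, while no budget above $n$ gains one. One pair per observation is exactly the point at which the exponent stops improving.

\begin{remark}
The result can also be read as a formula for the budget. Up to logarithmic factors, detecting $\rho\ge\epsilon$ takes
\[
\max\big\{\epsilon^{-2},\ \ \epsilon^{-4-d/s}/n,\ \ \epsilon^{-4-2d/s}/n^2\big\}
\]
calls if this number is at most $n$, and is impossible otherwise. Observations can therefore replace calls, down to a floor of order $\epsilon^{-2}$ in every dimension.
\end{remark}

\subsection{High-dimensional $\bm X$}\label{sec:high}

In the third regime the test spends its calls on a few small cubes of $\mathcal Z$. It has no similar control over where the draws fall in $\mathcal X$. When $d_X>4s$, this limitation affects every test. Put
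\begin{gather*}
r_4=(nm^2)^{-s/(4s+d+d_X)},\qquad r_5=(n^4m)^{-s/(4s+4d)},\\
\gamma_1=\frac{12s+4d_X}{4s+6d_X+7d_Z},\qquad\gamma_2=\frac{4s+2d_X}{4s+2d_X+3d_Z}.
\end{gather*}

\begin{theorem}\label{t:high}
Let $d_X>4s$. Then $4s/d<\gamma_1<\gamma_2<1$. For large $n$ and $m\ge n^{4s/d}$,
\[
c(\log n)^{-3/2}\big\{r_3\vee(r_4\wedge r_5)\big\}\le\epsilon_{n,M}\le C(\log n)^{3/2}\big\{r_3\vee(r_4\wedge n^{-s/d})\big\}.
\]
Consequently, up to logarithmic factors, the minimax rate is $r_4$ for $n^{\gamma_1}\le m\le n^{\gamma_2}$ and $r_3$ for $m\ge n^{\gamma_2}$. It exceeds $r$ by a power of $n$ when $m\asymp n^\gamma$ with $4s/d<\gamma<\gamma_2$.
\end{theorem}

Hence $r$ gives the right exponent for all budgets if and only if $d_X\le4s$.

\begin{remark}
The two bounds do not match when $d_X>4s$ and $n^{4s/d}<m<n^{\gamma_1}$. This is the only range in which the exponent is left undetermined. The logarithmic factors are not claimed to be sharp. Throughout, the sampler is exact and the tests are tuned with knowledge of $s$.
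\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The two tests}

\begin{proof}[\bf Proof of Proposition \ref{p:level}]
Under $H_0$, condition on the training sample and on all $(\bm Y_i,\bm Z_i)$. The pairs $(\bm X_i,\bm X_i')$ are then independent, and each is exchangeable. Swapping the $i$th pair changes the signs of $t_i$ and of all $t_{ij}$, $j\neq i$. So step C is a randomization test for a group that preserves the distribution.
\end{proof}

When $T>0$, Markov's inequality bounds the fraction in step C by
\begin{equation}\label{e:pval}
T^{-2}\sum_it_i^2\quad\text{(linear test)},\qquad 2T^{-2}\sum_{i\ne j}t_{ij}^2\quad\text{(quadratic test)}.
\end{equation}
Put $\bm\Sigma=\E\Psi(\bm W)\Psi(\bm W)^\top$, $V=\|\bm S^{-1/2}\bm\Sigma\bm S^{-1/2}\|_F$ and $\bm\mu=\E[\Psi(\bm W)f^\circ(\bm W)]\in\mathbb H^p$. If $\bm F$ is a matrix whose rows are feature vectors, its \emph{hat matrix} is $\bm\Pi=\bm F(\bm I+\bm F^\top\bm F)^{-1}\bm F^\top$. Its eigenvalues lie in $[0,1]$, so $\|\bm\Pi\|_F^2\le\operatorname{rank}\bm F$. The next two proofs use exchangeability of left-out points, as in \citet{mourtada}.

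\begin{lemma}\label{l:flat}
$\E V^2\le16(k\wedge p)/k^2$.
\end{lemma}

\begin{proof}
Add two independent feature vectors $\psi_1,\psi_2$ to the training sample, and let $\bm\Pi$ be the hat matrix of all $k+2$ vectors. Let $\bm G=(\psi_i^\top\bm S^{-1}\psi_j)_{i,j\le2}$, so that $\E G_{12}^2=\E V^2$. By the Woodbury identity, the corresponding block of $\bm\Pi$ is $\bm I-(\bm I+\bm G)^{-1}$. Hence $G_{12}=\Pi_{12}\det(\bm I+\bm G)$, and the determinant is at most $4$. By exchangeability, $\E\Pi_{12}^2\le\{(k+2)\wedge p\}/\{(k+1)(k+2)\}\le(k\wedge p)/k^2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:lin}]
Write $\hat f=\bar f+e$, where $\bar f$ is the fit with $f(\tilde{\bm W}_i)$ in place of $\phi(\tilde{\bm Y}_i)$. Given the training covariates, the errors $\varepsilon_i=\phi(\tilde{\bm Y}_i)-f(\tilde{\bm W}_i)$ are independent and centered, with second moments at most one.

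Add an independent point $\tilde{\bm W}_0$. Let $\bm\Pi$ be the hat matrix of the $k+1$ points and $\bm f=(f(\tilde{\bm W}_i))_{i=0}^k$. The Sherman--Morrison formula gives $\Pi_{00}\le1/2$ and
\[
f(\tilde{\bm W}_0)-\bar f(\tilde{\bm W}_0)=\frac{\{(\bm I-\bm\Pi)\bm f\}_0}{1-\Pi_{00}},\qquad
e(\tilde{\bm W}_0)=\frac{\sum_{i\ge1}\Pi_{0i}\varepsilon_i}{1-\Pi_{00}} .
\]
Moreover, $\|(\bm I-\bm\Pi)\bm f\|^2\le\langle\bm f,(\bm I-\bm\Pi)\bm f\rangle=\min_{\bm b'}\{\|\bm f-\bm F\bm b'\|^2+\|\bm b'\|^2\}$. Exchangeability now yields
\[
\E\|f-\bar f\|_2^2\le4\|f-g\|_2^2+4\|\bm b\|^2/k,\qquad\E\|e\|_2^2\le4p/k .
\]
Next, $\cE(f,e)=\sum_i\langle\varepsilon_i,\Psi(\tilde{\bm W}_i)^\top\bm S^{-1}\bm\mu\rangle$. Its conditional second moment is at most $\|\bm S^{-1/2}\bm\mu\|^2$. By the Cauchy--Schwarz inequality this is at most $\rho^2\|\bm S^{-1/2}\bm\Sigma\bm S^{-1/2}\|_{\mathrm{op}}\le\rho^2V$. So Lemma~\ref{l:flat} gives $\E\,\cE(f,e)^2\le4\rho^2\sqrt p/k$.

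Suppose the hypothesis holds with constant $A\ge1$. Since $|\cE(f,\bar f-f)|\le\rho\|\bar f-f\|_2$ and $m\le k$,
\[
\E\{\cE(f,\hat f)-\rho^2\}^2\le16\rho^4/A,\qquad
\E t_1^2\le2\E\,\cE(\hat f,\hat f)\le30\rho^2+24p/k\le54m\rho^4/A .
\]
Given $\hat f$, the $t_i$ are independent with mean $\cE(f,\hat f)$. Thus $\E(T-m\rho^2)^2$ and $\E\sum_it_i^2$ are at most $70m^2\rho^4/A$. By \eqref{e:pval} and Markov's inequality, the test accepts with probability $O(1/(\alpha A))$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:quad}]
Condition on $\bm S$ and put $\vartheta=\|\bm S^{-1/2}\bm\mu\|^2$. One has $\E[\bm\delta_1\phi(\bm Y_1)]=\bm\mu$ and $\E\bm\delta_1\bm\delta_1^\top\preceq2\bm\Sigma$. Hence $t_{12}$ has mean $\vartheta$ and second moment at most $4V^2$. Its conditional mean given the first augmented observation has second moment at most $\E\|\bm\delta_1^\top\bm S^{-1}\bm\mu\|^2\le2V\vartheta$. The variance formula for U-statistics gives
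\[
\E T\ge m^2\vartheta/2,\qquad\operatorname{Var}T\le8m^3V\vartheta+8m^2V^2,\qquad\E\sum_{i\ne j}t_{ij}^2\le4m^2V^2 .
\]
If $\vartheta>0$ and $m\vartheta\ge A\alpha^{-1/2}V$ with $A\ge1$, then \eqref{e:pval} shows that the test accepts with conditional probability $O(1/A)$.

By the Cauchy--Schwarz inequality, $\vartheta\ge\cE(f,g)^2/\langle\bm b,\bm S\bm b\rangle$. Also $\E\langle\bm b,\bm S\bm b\rangle=\|\bm b\|^2+k\|g\|_2^2$. By Markov's inequality and Lemma~\ref{l:flat}, the required condition on $\vartheta$ holds with probability at least $1-\beta/2$ once $C_\beta$ is large.
\end{proof}

\subsection{The comparison with full knowledge}

\begin{proof}[\bf Proof of Theorem \ref{t:one}]
A test that knows $Q$ can simulate calls, which gives the first inequality.

For the second, fix $t>0$ and partition $[0,1]$ into finitely many nondegenerate intervals of length at most $t$. For each interval $I$, choose a Borel isomorphism from $I\times\mathcal X^{k+1}$ onto $I$. Together these define a Borel isomorphism $\iota:\mathcal Z\times\mathcal X^{k+1}\to\mathcal Z$ that changes only the first coordinate of $\bm z$, by at most $t$.

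For each observation make $k$ calls at $\bm Z$. Let $\mathbb X$ list $\bm X$ and the $k$ draws in uniformly random order, and put $\bm Z^+=\iota(\bm Z,\mathbb X)$. Given $\bm Z^+$, the variable $\bm X$ is a uniformly chosen entry of $\mathbb X$. This kernel $Q^+$ does not depend on the instance. Take any level $\alpha$ test with $M=\infty$, and give it $Q^+$ and the data $(\bm X_i,\bm Y_i,\bm Z_i^+)$. The result is a test with budget $kn$.

Given $(\bm X,\bm Z^+)$, the response has distribution $K(\cdot\mid\bm X,\bm Z)$. Under $H_0$ this is almost surely a function of $\bm Z$, and hence of $\bm Z^+$. So $\bm X\indpt\bm Y\mid\bm Z^+$, and the new test has level $\alpha$.

Now let $K\in\cK$. Let $\mathrm P^+$ be the instance with covariates $(\bm X,\bm Z^+)$ and response distribution $K(\cdot\mid\bm X,\bm Z^+)$. A sample from $\mathrm P^+$ is within total variation distance $n\omega(t)$ of the transformed data. Two independent uniform positions in $\mathbb X$ differ with probability $k/(k+1)$. Therefore
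\[
\E\big\|f(\bm X,\bm Z)-\E[f(\bm X,\bm Z)\mid\bm Z^+]\big\|^2=\frac{k}{k+1}\rho^2(\mathrm P).
\]
Since $\|f(\bm X,\bm Z^+)-f(\bm X,\bm Z)\|\le2\omega(t)$, it follows that $\rho(\mathrm P^+)\ge\sqrt{k/(k+1)}\,\rho(\mathrm P)-2\omega(t)$. Letting $t\to0$ gives $R_{n,kn}(\epsilon)\le R_{n,\infty}(\epsilon')$ for every $\epsilon'<\sqrt{k/(k+1)}\,\epsilon$.
\end{proof}

\subsection{Upper bounds}

The following facts come from comparing exponents.
\begin{itemize}
\item If $m\le n^{4s/d}$, then $n^{-s/d}\le r_3\le r_2$.
\item If $m\ge n^{4s/d}$, then $r_1\le r_2\le r_3\le r_5\le n^{-s/d}$ and $mr_3^4\ge1$. Also $r_3<r_5$ unless $m=n^{4s/d}$.
\item $r_4\le r_5$ if and only if $m\ge n^{\gamma_1}$, and $r_4\le r_3$ if and only if $m\ge n^{\gamma_2}$.
\item $\gamma_2-4s/d$ has the sign of $d(4s+2d_X)-4s(4s+2d_X+3d_Z)=2(d_X-4s)(d+2s)$.
\end{itemize}
When $d_X>4s$, one thus has $r_4>r_5$ at $m=n^{4s/d}$ and $r_4<r_5$ at $m=n^{\gamma_2}$. This gives $4s/d<\gamma_1<\gamma_2<1$.

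Let $\Omega\subset\mathcal Z$ be a dyadic cube of side $2^{-l}$. For $j\ge0$, split $\mathcal X\times\Omega$ into boxes of side $2^{-j}$ in $\bm x$ and $2^{-(j\vee l)}$ in $\bm z$. There are $D_j=2^{jd_X+(j-l)_+d_Z}$ boxes. Let $\Psi_j$ list, for each box, its indicator times each monomial of degree at most $\ell$ in the coordinates that map the box to the unit cube. Divide by a constant so that $\|\Psi_j\|\le1$.

Let $f_j$ be the Taylor polynomial of $f$ of degree $\ell$ on each box, and let $f_{-1}=0$. The coefficients of a polynomial of degree at most $\ell$ on the unit cube are bounded by a constant times its supremum. Hence, for $K\in\cK_s$, on $\mathcal X\times\Omega$,
\begin{equation}\label{e:approx}
f_j-f_{j-1}=\bm b_j^\top\Psi_j,\quad\|f-f_j\|_\infty+\|f_j-f_{j-1}\|_\infty\le C2^{-js},\quad\|\bm b_j\|^2\le CD_j2^{-2js}.
\end{equation}

\begin{lemma}\label{l:up1}
For large $n$ and all $M\ge1$, $\epsilon_{n,M}\le C(r_1\vee r_2\vee n^{-s/d})$.
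\end{lemma}

\begin{proof}
Take $\Omega=\mathcal Z$ and $h=2^{-J}$ with $h^s\asymp r_2\vee n^{-s/d}$. Let $\Psi=(\sqrt{q_j}\,\Psi_j)_{j\le J}$, where $q_j\propto2^{j(d/2-s)}$ and $\sum_jq_j=1$. Then $p\le Ch^{-d}$ and $f_J=\bm b^\top\Psi$, with
\[
\|\bm b\|^2\le C\Big(\sum_{j\le J}2^{j(d/2-s)}\Big)^2\le C(h^{-d/2}+h^{2s-d}).
\]
The last step uses $d/2-s\le d/4$ when $d\le4s$. Apply Proposition~\ref{p:lin} with $g=f_J$, with $k=\lceil n/2\rceil$, and with $m\wedge\lfloor n/2\rfloor$ calls. Its condition holds once $\rho^2$ exceeds a constant times
\[
h^{2s}\big(1+h^{-d}/n\big)+m^{-1}+h^{-d/2}(nm)^{-1/2},
\]
which is at most $C(h^{2s}+m^{-1})$.
\end{proof}

\begin{lemma}\label{l:up2}
If $n$ is large, $m\ge n^{4s/d}$ and $r_4\le n^{-s/d}$, then $\epsilon_{n,M}\le C(r_3\vee r_4)(\log n)^{3/2}$.
\end{lemma}

\begin{proof}
Put $\Lambda=\log n$. Let $h=2^{-J}$ be the smallest dyadic power with $h^s\ge r_3\vee r_4$. Let $l\le J$ be the largest integer with $G:=2^{ld_Z}\le n/m$, and split $\mathcal Z$ into $G$ cubes of side $2^{-l}$. Then $G\asymp(n/m)\wedge h^{-d_Z}$, $mh^{4s}\ge1$ and $nh^d\le C$. For $0\le j\le J$,
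\begin{equation}\label{e:levels}
2^{-2js}\big(\sqrt{D_j}+D_j\sqrt{G/n}\big)\le Cmh^{4s}.
\end{equation}
Indeed, the left side is convex in $j$, and it is at most $2$ at $j=0$. At $j=J$ it is at most $Ch^{2s-d}(nG)^{-1/2}$. The bound then follows from $h^s\ge r_3$ if $G\asymp n/m$, and from $h^s\ge r_4$ if $G=h^{-d_Z}$.

\emph{The test.} The calls are allocated by Levin's work investment strategy \citep[see][]{goldreich}. Choose large integers $C_1$, $C_2$ and $A$, in this order. Put $\eta=A\Lambda^2h^{2s}$. One may assume $\eta\le1$, since $\rho\le1$. Let $I=\lfloor\log_2(1/\eta)\rfloor$. Then $I,J\le C\Lambda$, $2^I\le\sqrt m$ and $m2^{-I}\ge A\Lambda^2$.

Split the data into three parts of size $\lfloor n/3\rfloor$. For each $0\le i\le I$, select the cubes containing the first $C_12^i$ values of $\bm Z$ in the first part. In each selected cube take the first
\[
k_i=\lfloor n2^{-i}/(16G)\rfloor\qquad\text{and}\qquad m_i=\lfloor m2^{-i}/(C_2\Lambda)\rfloor\le k_i
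\]
observations of the second and third parts, respectively. Skip the cube if there are too few. Otherwise make $m_i$ calls and, for each $j\le J$, run the quadratic test with features $\Psi_j$ at level $\alpha2^{-i}/(C_2\Lambda^2)$. Reject if any of these tests rejects.

Given the cube memberships, the observations used in $\Omega$ are a sample from $\mathrm P(\cdot\mid\bm Z\in\Omega)$. This instance satisfies $H_0$ if $\mathrm P$ does. For large $C_2$, the total number of calls is at most $m$ and the total level is at most $\alpha$.

\emph{The power.} Let $\rho_\Omega^2$ be the value of $\rho^2$ under $\mathrm P(\cdot\mid\bm Z\in\Omega)$. Its average over the cube containing $\bm Z$ is $\rho^2$. Suppose that $\rho^2>(2I+3)\eta$. Then, for some $i\le I$, the cubes with $\rho_\Omega^2\ge2^i\eta$ have total probability at least $2^{-i}$. Otherwise one would have $\rho^2\le\eta+\sum_{i\le I}2^{i+1}\eta2^{-i}$.

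Among these cubes, those with probability at least $2^{-i}/(2G)$ have total probability at least $2^{-i-1}$. One of them is selected with probability at least $1-e^{-C_1/2}$. By Chebyshev's inequality, it is skipped with probability $O(1/A)$. For large constants, these two failure probabilities add up to at most $\beta/2$.

In this cube, \eqref{e:approx} gives $\cE(f,f_J)\ge\rho_\Omega^2-Ch^s\rho_\Omega\ge\rho_\Omega^2/2$. So $g=f_j-f_{j-1}$ satisfies $\cE(f,g)\ge c2^i\eta/\Lambda$ for some $j\le J$. Apply Proposition~\ref{p:quad} with $\beta/2$ in place of $\beta$. The left side of its condition is at least $c2^im\eta^2/\Lambda^3=cA^22^i\Lambda mh^{4s}$. By \eqref{e:approx} and \eqref{e:levels}, the right side is at most
\[
C2^{i/2}\Lambda\,2^{-2js}\big(\sqrt{D_j}+D_j/\sqrt{k_i}\big)\le C2^i\Lambda mh^{4s}.
\]
The condition holds for large $A$. Finally, $(2I+3)\eta\le C\Lambda^3h^{2s}$.
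\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:upper} and of the upper bound in Theorem \ref{t:high}]
Part (a) follows from Lemma~\ref{l:up1}. For $m\ge n^{4s/d}$ and any $d_X$, the two lemmas together give the bound $C(\log n)^{3/2}\{r_3\vee(r_4\wedge n^{-s/d})\}$. If $d_X\le4s$ or $m=n$, then $m\ge n^{\gamma_2}$ and so $r_4\le r_3$. This proves (b).
\end{proof}

\subsection{Lower bounds}

Both lower bounds compare a random null instance with a random alternative. They share the following construction.

\emph{Sites.} The response takes two values with distinct images under $\phi$, coded as $Y=\pm1$. Then $\rho^2$ is a constant multiple of $\E\operatorname{Var}(\E[Y\mid\bm W]\mid\bm Z)$. For an integer $1/h$, split $[0,1]^d$ into $h^{-d}$ cubes, called \emph{sites}. Sites with the same projection on $\mathcal Z$ form a \emph{stratum}. Each site is given four interior values of $\bm x$, called its \emph{points}, at distance of order $h$ from each other and from its boundary. The variable $\bm Z$ stays in the central half of each projected cube. Any values of $\E[Y\mid\bm W]$ of size at most $3a$ at the points can be interpolated by disjoint smooth bumps. The resulting response model belongs to $\cK_s$ if $a\le ch^s$. It is always assumed that $a\le1/4$.

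\emph{Types.} The distribution of $\bm Z$ is a mixture of uniform distributions on disjoint \emph{groups} of $n^*$ atoms. Each atom independently receives a \emph{type}, drawn from a finite distribution attached to its group. The type determines $Q(\cdot\mid\bm z)$ and, under the null, the distribution of $Y$ given $\bm z$. Away from the atoms, $Q$ is a fixed point mass. Hiding a variable in the fine structure of $\bm Z$ is the idea of \citet{shah}.

As $n^*\to\infty$, the probability that two of the $n$ observations share an atom tends to zero. Also $\rho$ converges in probability to the value computed from the type distributions. It therefore suffices to treat the limit, in which each observation and each unvisited atom has its own independent type. To \emph{open} an observation is to disclose its type. After that, any number of calls at $\bm Z_i$ can be simulated.

\emph{Poisson sampling.} Each site $v$ has an intensity $\lambda_v\ge\lambda:=4nh^d$, proportional to its probability, and receives a $\mathrm{Poisson}(\lambda_v)$ number of observations. The test is run on $n$ of them in random order. Enough are available with probability $1-o(1)$.

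Let $\P_0$ and $\P_1$ be the null and alternative distributions of everything disclosed. Suppose that $\rho\ge ca$ with probability $1-o(1)$ under the alternative. Suppose also that one of the two Kullback--Leibler divergences between $\P_0$ and $\P_1$ is at most $(1-\alpha-\beta)^2$. Then Pinsker's inequality gives $\epsilon_{n,M}\ge ca$ for large $n$.

\begin{proof}[\bf Proof of Theorem \ref{t:lower}]
Give each site its own group of atoms and a hidden value $\xi_v\in\{-1,0,1\}$. Use two of its points, coded as $X=\pm1$. The type is a fair sign $U$, and $\E[X\mid U]=U/2$. Set
\[
\E[Y\mid X,U]=2a\xi_vU\quad\text{(null)},\qquad\E[Y\mid X,U]=a\xi_vX\quad\text{(alternative)}.
\]
Under both hypotheses $(X,Y)$ has mass function $(1+a\xi_vXY)/4$. So the data alone have the same distribution. The types of unvisited atoms can be simulated by coin tosses. Thus a test with budget $M$ can be simulated with at most $m=M\wedge n$ openings. This includes $M=\infty$, because opening all $n$ observations allows the whole kernel $Q$ to be simulated. Three choices of parameters are used, with sites independent in each.
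\begin{itemize}
\item[(i)] Take $h=1$, $\lambda_v=\lambda$, a fair sign $\xi_v$, and $a=c_0r_1$.
\item[(ii)] If $m\le n^{4s/d}$, take $1/h=\lfloor r_2^{-1/s}\rfloor$, so that $\lambda\ge4$. Take $\lambda_v=\lambda$, fair signs $\xi_v$, and $a=c_0h^s(\log n)^{-1/2}$.
\item[(iii)] If $m\ge n^{4s/d}$, take $h^s\asymp r_3$ with $\lambda\le1/4$, and $a=c_0h^s$. With probability $\lambda$ a site is heavy, meaning that $\lambda_v=1$ and $\xi_v=0$. Otherwise $\lambda_v=\lambda$ and $\xi_v$ is a fair sign.
\end{itemize}
Masking light cells by heavy ones is standard in closeness testing \citep{batu,dk}. In (iii) there are at most $8n$ heavy sites with probability $1-o(1)$, and the other sites then carry probability at least $1/6$. Hence $\rho\ge ca$ with probability $1-o(1)$ in all three cases.

Consider the opening of observation $i$ at site $v$. The choices made by the test contribute factors to the likelihood that do not involve the hidden variables. Under the null, each other observation at $v$ contributes a factor $1+\xi_vu$. Here $u=aXY$ if it is unopened and $u=2aUY$ if it is opened. Let $\bar\xi$ be the posterior mean of $\xi_v$ computed from these factors and the number of observations at $v$.

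Given the past, $U_i=\sigma$ has probability $(1+\sigma X_i/2)/2$ under the alternative. Under the null this probability is multiplied by
\[
\frac{1+2a\bar\xi\sigma Y_i}{1+a\bar\xi X_iY_i},
\]
which differs from one by at most $4a|\bar\xi|$. Bound each term of the chain rule by the corresponding $\chi^2$ divergence. With $\bar\xi_t$ the value of $\bar\xi$ at the $t$th opening,
\begin{equation}\label{e:chain}
\mathrm{KL}(\P_0,\P_1)\le16a^2\,\E_0\sum_{t\le m}\bar\xi_t^2 .
\end{equation}

In case (i), the right side is at most $16c_0^2$.

In case (ii), let $\hat\xi_{v,t}$ be the null posterior mean of $\xi_v$ after $t$ openings. It equals $\tanh(\sum\operatorname{artanh}u)$, where the sum now runs over all observations at $v$. So $|\bar\xi_t|\le\max_v|\hat\xi_{v,t-1}|+2a$. The martingale $\hat\xi_{v,t}$ is closed by the posterior mean given all types,
\[
\hat\xi_v=\tanh\Big\{\operatorname{artanh}(2a)\sum_{i\text{ at }v}U_iY_i\Big\}.
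\]
Given $\xi_v$, the sum has mean $2a\lambda\xi_v$. It is a difference of independent Poisson variables whose means add up to $\lambda$. By Bernstein's inequality, its $L^{2q}$ norm is at most $2a\lambda+Cq\sqrt\lambda$ for $q\ge1$. Consequently
\[
\|\hat\xi_v\|_{2q}\le\min\big\{1,\ Ca^2\lambda+Cqa\sqrt\lambda\big\}\le Cqa\sqrt\lambda .
\]
There are at most $n$ sites. Doob's inequality with $q=\log n$ therefore gives $\E_0\max_{v,t}\hat\xi_{v,t}^2\le Ca^2\lambda\log^2n$. So \eqref{e:chain} is at most $Cma^4\lambda\log^2n\le Cc_0^4$.

In case (iii), let $v$ have $j$ observations. If $j=1$, then $\bar\xi=0$. For $j\ge2$, the prior and the count give weight $\lambda/e$ to $\xi_v=0$. They give equal weights, at most $\lambda^j/2$, to $\xi_v=\pm1$. The product of the $j-1$ factors equals one at $\xi_v=0$. Its values at $\xi_v=\pm1$ differ by at most $4a(j-1)(1+2a)^{j-2}$. Hence, whichever observations have been opened,
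\[
|\bar\xi|\le2ea\lambda(j-1)\{\lambda(1+2a)\}^{j-2}\le2ea\lambda .
\]
So \eqref{e:chain} is at most $Cma^4\lambda^2\le Cc_0^4$. Taking $c_0$ small completes the proof.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem \ref{t:high}]
The bound $cr_3$ is case (iii) above. Let $1/h$ be the smallest integer such that $h^s\le r_4\wedge r_5$ and $\lambda\le1/32$. Then $h^s\asymp r_4\wedge r_5$, because $r_5\le n^{-s/d}$. One may assume that $h^s\ge r_3$. Dividing $n^2mh^{4s+2d}\ge1$ by $nm^2h^{4s+d+d_X}\le1$ gives $nh^{d_Z}\ge m$. So $M=m$, and the number $N=h^{-d_X}$ of sites in a stratum satisfies $\lambda N\ge4m$. Put $a=c_0h^s(\log n)^{-3/2}$.

\emph{Step 1: the instances.} Independently, each site is heavy with probability $8\lambda$, and then $\lambda_v=1/8$. Otherwise it is light and $\lambda_v=\lambda$. Being heavy or light is its \emph{status}. Index its four points by $\bm e\in\{\pm1\}^2$, and give it an independent hidden vector $\bm\theta_v$, uniform on $\{\pm1\}^2$. The \emph{color} of a point is the coordinatewise product $\tau=\bm\theta_v\bm e$. Define
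\[
\nu(\tau)=\frac14+\frac{\tau_2}{12},\qquad F(\tau)=\frac{\tau_1}{3\nu(\tau)},\qquad\Gamma(\tau,\tau')=2\nu(\tau')\,\mathrm I[\tau_1'=\tau_1].
\]
The Markov kernel $\Gamma$ is reversible with respect to $\nu$, and
\begin{equation}\label{e:mean}
\sum_{\tau'}\Gamma(\tau,\tau')F(\tau')=\tfrac43\tau_1 .
\end{equation}

For an observation at $v$, let $\bm X$ be the point of color $\tau\sim\nu$. Draw a \emph{candidate} site $v'$ from the same stratum, with probability proportional to $\lambda_{v'}$. Accept it with probability $1/2$ if it has the same status as $v$, and never otherwise. If it is accepted, the \emph{partner} of $\bm X$ is the point of $v'$ with color $\tau'\sim\Gamma(\tau,\cdot)$. If not, the partner is $\bm X$ itself.

Each stratum has one group of atoms. The type consists of the acceptance indicator and the unordered pair formed by $\bm X$ and its partner. By reversibility, $\bm X$ is uniform on this pair given the type. This defines $Q$.

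At heavy sites $Y$ is a fair sign. At light sites its conditional mean is $aF(\tau)$, with one exception. Under the null, if the candidate is accepted, the mean is
\[
a\big\{F(\tau)+F(\tau')-\tfrac43\tau_1\big\}.
\]
The null mean is a function of the type, so $H_0$ holds. By \eqref{e:mean}, given the hidden variables, the joint distribution of $\bm X$, $Y$, the candidate and the acceptance indicator is the same under both hypotheses. Given also the site, the last two are independent of $(\bm X,Y)$.

The quantity $\lambda N$ is at least a positive power of $n$, and the number of sites is at most a power of $n$. So, with probability $1-o(1)$, every stratum has at most $16\lambda N$ heavy sites. The light sites then carry at least $1/6$ of its probability. Since $|F|$ takes the values $1$ and $2$, it follows that $\rho\ge ca$ under the alternative.

\emph{Step 2: what is disclosed.} Put each Poisson observation in reserve with probability $1/2$, and run the test on $n$ of the others. The first call at an unvisited atom is simulated by opening a new reserve observation in its stratum. With probability $1-o(1)$ the supply suffices, and there are at most $m$ openings.

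The candidates are generated as follows. Give site $v$ an independent $\mathrm{Poisson}(\lambda_v)$ number of \emph{tickets}. Each opening uses a uniformly chosen unused ticket of the stratum, whose site becomes the candidate. As long as the tickets last, this produces independent candidates with the required distribution. Disclose all observations and all ticket counts at the start. At each opening, disclose the candidate, the acceptance indicator and the partner. The test itself ignores the extra information.

Each opening creates an edge from its site to its candidate. Call the connected components of this graph \emph{clusters}. Call the components formed by accepted edges alone \emph{blocks}.

Since the test ignores the tickets, the graph has the same distribution as if every observation had been given a candidate in advance. In that case, given the statuses, the edges of all observations form a Poisson multigraph. The expected degree of $v$ in it is $2\lambda_v\le1/4$. The number of edges in any one of its components is thus dominated by the total progeny of a $\mathrm{Poisson}(1/4)$ branching process, which has an exponential tail.

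Let $\Lambda=C\log n$ with $C$ large. By union bounds, the following hold throughout with probability $1-o(1)$, under either hypothesis. Every cluster has at most $\Lambda$ observations, opened or not. Every site has at most $\Lambda$ tickets. Every stratum starts with at least $\lambda N/2$ tickets. Stop the experiment as soon as one of these fails. It suffices to bound the divergence of the stopped experiment. In it, a cluster formed by an opening has at most $2\Lambda$ observations. Note that $a\Lambda\to0$.

\emph{Step 3: the likelihood ratio.} Let $L_t=\mathrm d\P_0/\mathrm d\P_1$ after $t$ openings, so that $L_0=1$. Apart from factors common to all values of the hidden variables and to both hypotheses, the likelihood is a product of three kinds of terms. These are the Poisson probabilities of the counts, the probabilities of the disclosed acceptances and rejections, and one factor for each observation. At a light site, the last factor is
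\begin{equation}\label{e:plain}
\nu(\tau)\{1+aYF(\tau)\}=\frac14+\frac{\tau_2}{12}+\frac{aY\tau_1}{3}
\end{equation}
if the observation is unopened or its candidate was rejected. For an accepted edge it is $\nu(\tau)\Gamma(\tau,\tau')(1+Y\mu)$, where $\mu$ is the mean specified in Step 1. At heavy sites the factors are the same with $a=0$.

It follows that $L_t$ is a product over clusters. Given the statuses, the average over the $\bm\theta_v$ factorizes further over blocks. A heavy block has likelihood ratio one. Let $1+\kappa_B$ be the ratio for block $B$ when it is light. The factor of a cluster $\mathcal C$ in $L_t$ is
\begin{equation}\label{e:cluster}
L(\mathcal C)=\E_1\Big[\prod_{B\subset\mathcal C,\ B\text{ light}}(1+\kappa_B)\ \Big|\ \text{past}\Big].
\end{equation}
Only blocks containing an accepted edge can have $\kappa_B\ne0$. For such a block, let $n_B$ be its number of observations. Let $j_v\ge1$ count the observations and tickets at $v$, and put $x_B=\sum_{v\in B}(j_v-1)$. Call a site \emph{repeated} if it has been a candidate at least twice. Three facts are needed.

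(a) \emph{One has $|\kappa_B|\le Ca^2n_B^2$.} Change the sign of the first coordinate of $\bm\theta_v$ for all $v\in B$. This preserves all factors $\nu$ and $\Gamma$, and changes the sign of all means. So the terms linear in $a$ average to zero. Under either hypothesis, the likelihood of the block is therefore its value at $a=0$ times $1+O(a^2n_B^2)$.

(b) \emph{One has $\P_1\{B\text{ is light}\mid\text{past}\}\le C\lambda^{x_B\wedge2}$.} Fix all other hidden variables, and compare the weights of $B$ being light and being heavy. The prior and the counts at $v$ give the ratio
\[
\frac{(1-8\lambda)e^{-2\lambda}\lambda^{j_v}}{8\lambda\,e^{-1/4}\,8^{-j_v}}\le2(8\lambda)^{j_v-1}.
\]
The responses contribute at most $(1+3a)^{2\Lambda}\le2$. Each rejected edge meeting $B$ contributes at most $2$, and there are at most $\sum_{v\in B}j_v=|B|+x_B$ such edges. Each accepted edge uses one observation and one ticket. Since $B$ is connected, $|B|+x_B\ge2(|B|-1)$, that is, $|B|\le x_B+2$. The odds are thus at most $32(64\lambda)^{x_B}$. This proves (b) for $\lambda\le1/64$, and (b) is trivial otherwise.

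(c) \emph{If $x_B\le1$ and $B$ has no repeated site, then $\kappa_B=0$.} Consider an accepted edge whose candidate has no observations. Its color $\tau'$ appears in no other factor. By \eqref{e:mean}, averaging over the candidate's $\bm\theta$ turns the factor of this edge into one quarter of \eqref{e:plain}, under both hypotheses. Remove all such edges.

Each remaining accepted edge points to a different site with both a ticket and an observation. So at most one remains, and if none remains then $\kappa_B=0$. If the remaining edge is a loop, the block has only one observation, and the symmetry in (a) gives $\kappa_B=0$. Otherwise it goes from $v$ to $v'\ne v$, and each of these sites has exactly one observation. After averaging over $\bm\theta_v$, the difference between the null and alternative factors of this edge is a multiple of
\[
\nu(\tau')\big\{F(\tau')-\tfrac43\tau_1'\big\}=-\tfrac19\tau_1'\tau_2' .
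\]
As a function of $\bm\theta_{v'}=(\theta_1,\theta_2)$, this is a multiple of $\theta_1\theta_2$. By \eqref{e:plain}, the factor of the observation at $v'$ lies in the span of $1,\theta_1,\theta_2$. The product averages to zero, which proves (c).

\emph{Step 4: the divergence.} A block with a repeated site has $x_B\ge1$. By \eqref{e:cluster} and (a)--(c), every cluster satisfies $|L(\mathcal C)-1|\le Ca^2\Lambda^2\lambda$. A cluster without a repeated site satisfies $|L(\mathcal C)-1|\le Ca^2\Lambda^2\lambda^2$. An opening replaces at most two clusters by one, and leaves the other factors of $L_t$ unchanged. Hence
\[
|L_t/L_{t-1}-1|\le Ca^2\Lambda^2(\lambda^2+\lambda J_t),
\]
where $J_t$ indicates that the cluster formed at time $t$ contains a repeated site.

At each opening at least $\lambda N/4$ tickets remain in the stratum. At most $m\Lambda$ of them belong to earlier candidates. So the expected number of repeated sites is at most $4m^2\Lambda/(\lambda N)$. Each final cluster contains at most $2\Lambda$ openings, and therefore $\E_1\sum_tJ_t\le8m^2\Lambda^2/(\lambda N)$.

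The process $L_t$ is a $\P_1$-martingale, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Thus
\begin{align*}
\mathrm{KL}(\P_1,\P_0)&\le\sum_{t\le m}\E_1(L_t/L_{t-1}-1)^2\le Ca^4\Lambda^6\big(m\lambda^4+m^2\lambda/N\big)\\
&\le Cc_0^4\big(n^4m\,h^{4s+4d}+nm^2h^{4s+d+d_X}\big)\le Cc_0^4 .
\end{align*}
For small $c_0$ this gives $\epsilon_{n,M}\ge ca\ge c(r_4\wedge r_5)(\log n)^{-3/2}$. The remaining assertions of the theorem follow from the comparisons of exponents listed before \eqref{e:approx}.
\end{proof}

\end{document}
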